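# The Price of Not Knowing the Number of States in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In state representation selection, a reinforcement learner receives a class of maps from histories to finite sets of states, and knows only that one of them turns the environment into a Markov decision process. Existing regret bounds grow polynomially with the number of candidates, and hence exponentially with the description length $K$ of the correct one. We study arbitrary countable classes, with no prior knowledge of $K$, of the number of states $S$, or of the bias span. We determine exactly which rates in the horizon $T$ are compatible with a polynomial dependence on $K$. For every budget $B$, our algorithm has regret $\tilde O(B+T(K/B)^{1/S})$ simultaneously for all $S$ and $K$. A lower bound shows that the best attainable rates are $T^{\max\{\alpha,\,1-\alpha/S\}}$, where the learner chooses $\alpha\ge 1/2$. In particular, the rate $T^{S/(S+1)}$, which is optimal when $S$ is known, cannot be attained for two values of $S$ at once. The conflict disappears if the bound may depend on the diameter in place of the span: a single learner then attains $T^{S/(S+1)}$ for every $S\ge2$.

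## 1 Introduction

Choosing a state is the first step in applying reinforcement learning (RL). The learner sees a stream of observations and rewards, and must compress it into a summary that predicts what its actions will do. In supervised learning, the analogous choice is covered by Occam's razor. One can compete with every member of a countable class at a cost governed by its description length, without deciding in advance how large a model to consider. Feature reinforcement learning (Hutter, 2009) seeks such a principle for states.

Maillard et al. (2011) cast this as a regret problem. The learner interacts with an arbitrary environment along a single trajectory. It is given a class $\Phi$ of representations, at least one of which induces a Markov decision process (MDP), and nothing is assumed about the others. They obtained regret of order $\sqrt{|\Phi|}\,T^{2/3}$. This was improved to $\sqrt{|\Phi|T}$ by Maillard et al. (2013) and refined by Ortner et al. (2019). Extensions to countable classes (Nguyen et al., 2013; Ortner et al., 2014) replace $|\Phi|$ by a dependence on the position of the correct representation in an enumeration.

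These guarantees are far from an Occam bound. A representation described by $K$ bits may occupy position $2^K$, so they can be vacuous for exponentially long. Maillard et al. (2013) asked whether information can be shared between representations so as to obtain a logarithmic dependence on $|\Phi|$. They also asked about reducing the dependence on the state spaces of the other candidates. The two questions meet in a rich class, such as all computable representations, which contains candidates with every number of states.

### 1.1 Contributions

**Theoretical Guarantees.** We address the following question: *what regret is attainable if the bound may depend only on the correct representation, and only polynomially on its description length?* We characterize the attainable exponents of $T$. Here $\tilde O$ hides polynomial factors in the number of actions, the bias span and $\log T$.

**Theorem 1** (informal version of Theorems 2 and 3). *For every countable class and every budget $B$, there is a learner with regret*
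$$\tilde O\big(B+T(K/B)^{1/S}\big)$$
*whenever some representation with $S$ states and description length $K$ is Markov. Conversely, there is a class on which any learner with regret $B$ in one-state environments suffers $\Omega(TB^{-1/S}/S)$ in an $S$-state environment with $K=O(S+\log B)$.*

For example, a learner can keep the usual $\sqrt T$ rate on multi-armed bandits and achieve $T^{1-1/(2S)}$ for every $S$. No learner with the first property improves any of these exponents. Theorem 4 shows that this trade-off is caused by states that are hard to reach. If the bound may depend polynomially on the unknown diameter, then $T^{S/(S+1)}$ is attainable for all $S\ge2$ together.

**Technical Highlights.** Our algorithm never identifies a Markov representation. It decomposes the state into at most $S-1$ bits, each of which can be learned online by predicting a reward or the next value of earlier bits. All representations share these prediction targets, so one experiment informs the learner about all of them. Two further ideas are needed:

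- A direct analysis gives the exponent $1/(S+1)$ in place of $1/S$. We recover the missing power by showing that, in the only case where it is lost, the first bit can be measured by repeating one inexpensive action.
- Without a bound on the diameter, a new state can appear at any time, so exploration cannot be completed in advance. We restart when rewards fall short, and charge the restarts to the doubling of visit counts that the learner cannot observe.

### 1.2 Additional Closely Related Work

Trade-offs between attainable rates are known for multi-armed bandits (Lattimore, 2015), bandits of unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019) and nested policy classes (Marinov and Zimmert, 2021). Our lower bound uses their method of hiding an alternative behind actions that are costly in a simple environment. The environment itself is new. Modi et al. (2020) proved hardness results for selecting partitions in episodic problems whose horizon grows with the class.

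We check a representation on its joint partition with another one, as in the tournament of Xie and Jiang (2021). Jiang et al. (2015) compare nested abstractions in a related way. The outer loop of Theorem 4 keeps a small class until a one-sided test against a larger class refutes it, a scheme used for offline RL by Lee et al. (2022). Those results concern offline data. Our decomposition into bits is a quantitative form of partition refinement (Moore, 1956; Givan et al., 2003), and the bits are learned by exponential weights (Freund and Schapire, 1997). We combine learners with an index rule of the kind studied by Abbasi-Yadkori et al. (2020) and Cutkosky et al. (2020).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(f)=\max f-\min f$. The symbols $C,C_1,\dots$ denote absolute constants, and $a\lesssim b$ means $a\le Cb$. There are $A\ge2$ actions. The horizon $T\ge4$ is known, and $L=\lceil\log_2T\rceil$.

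At time $t$, the learner knows the history $h_t$ of observations, actions and rewards. It chooses $a_t\in[A]$. The environment then draws a reward $r_t\in[0,1]$ and an observation, from a law that may depend arbitrarily on $(h_t,a_t)$. There are no resets.

A *representation* $\phi$ maps histories to a finite set of states. It is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ depends only on $(\phi(h_t),a_t)$. These laws then define an MDP. For an MDP, $r(x,a)$ is the mean reward and $Pf(x,a)$ is the mean of $f$ at the next state.

An MDP has *gain* $\rho$ and *span at most* $D$ if some $w$ with $\mathrm{sp}(w)\le D$ solves
$$\rho+w(x)=\max_a\{r(x,a)+Pw(x,a)\}.$$
Every finite weakly communicating MDP has finite span, and $\rho$ is its optimal average reward (Puterman, 1994). The *diameter* is the maximum, over ordered pairs of states, of the least expected time needed to go from one to the other. It bounds the span and may be infinite (Bartlett and Tewari, 2009; Jaksch et al., 2010). Evaluating the equation above at the minimizer and the maximizer of $w-f$ shows that every $f$ satisfies
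$$\min_x\max_a\{r(x,a)+Pf(x,a)-f(x)\}\le\rho\le\max_{x,a}\{r(x,a)+Pf(x,a)-f(x)\}.\tag{1}$$

### 2.1 Countable Classes of Representations

The learner is given a countable class $\Phi$ with description lengths $K(\phi)\ge1$ such that $\sum_\phi e^{-K(\phi)}\le1$. Thus at most $e^K$ representations have $K(\phi)\le K$.

**Definition 1.** For $S,D,K\ge1$, an environment has *size* $(S,D,K)$ if some Markov $\phi^*\in\Phi$ has at most $S$ states, span at most $D$, and $K(\phi^*)\le K$.

We write $M^*$ for the MDP of $\phi^*$ and $\rho^*$ for its gain. The regret is
$$\mathrm{Reg}=T\rho^*-\mathbb E\sum_{t=1}^Tr_t.$$

## 3 Adaptation Objectives

### 3.1 The Adaptation Problem

A learner that does not know the size has a separate rate for each number of states, so we study all of these rates together.

**Definition 2.** A sequence $(\theta_S)_{S\ge1}$ is *attainable* if there are constants $c_S$ with the following property. For every $A$, $\Phi$ and $T$, one learner satisfies
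$$\mathrm{Reg}\le c_S(ADK\log T)^{c_S}\,T^{\theta_S}$$
for all $(S,D,K)$ and all environments of that size.

**Problem 1.** *Determine the attainable sequences.*

Many regret bounds for MDPs are stated in terms of the diameter. Allowing this dependence makes the task easier, which suggests a second question.

**Problem 2.** *Can a learner avoid trading one value of $S$ against another if its bound may depend on the unknown diameter?*

### 3.2 Limitations of Prior Approaches

**Trying representations one at a time.** Optimistic selection follows a representation until its rewards disappoint. Each failure eliminates one candidate, so the regret scales with the number of candidates.

**Comparing prediction errors.** Each representation predicts its own next state, so their errors are not comparable. A constant representation predicts itself perfectly. Regression over the union of the tabular classes does not help directly, since the backup of a function of an incorrect representation may depend on the entire history.

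**Latent state decoding.** Methods for block MDPs depend logarithmically on $|\Phi|$, but require each observation to be drawn from a law determined by the current state (Du et al., 2019). Efroni et al. (2021) and Levine et al. (2024) allow temporally correlated noise that ignores the learner's actions, with nearly or exactly deterministic latent dynamics. Here the dynamics are stochastic, and incorrect representations may react to the learner.

## 4 The TRACK Algorithm

We begin with the main idea. Suppose that $M^*$ is known, only its current state is hidden, and we want to lose at most $\epsilon$ per step. States whose rewards differ by $\epsilon$ can be separated by predicting rewards. Exponential weights learns this bit of the state with about $K/\epsilon^2$ mistakes on exploratory steps.

The next value of the bit is now nearly observable, so it can serve as a new prediction target. This separates states whose transitions differ by $\epsilon$, and multiplies the number of mistakes by $1/\epsilon$. After at most $S-1$ splits, the remaining differences are negligible. Exploring an $\epsilon$ fraction of the time therefore gives regret about $\epsilon T+K\epsilon^{-(S+1)}$. The full algorithm learns the model as well, and reduces the last term to $K\epsilon^{-S}$.

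### 4.1 Full Algorithm

TRACK has parameters $2\le k\le L$, $D\ge1$, $1\le J\le K$ and $\epsilon\in[1/T,1/2]$. Set
$$\Lambda=ADL,\qquad\beta=10(L+D),\qquad\iota=C_1(K+L+\log A),\qquad W=\Lambda^{C_3k}K.$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large in that order, with $C_2$ appearing in (3) below. We write $a\preceq b$ if $a\le\Lambda^{Ck}b$ for an absolute constant $C$.

**Options and tests.** An *option* $(a,\ell)$ plays action $a$ for $\ell$ steps, where $\ell\le1/\epsilon$ is a power of two. Let $R$ be its average reward and $x'$ its final state.

A sequence of *tests* for an MDP defines bits $b_1(x),b_2(x),\dots$ recursively. Test $i$ has an option $o_i$, a threshold $q_i$, a margin $\gamma_i\in(0,1]$, and an outcome $Y_i$ of one of two kinds:

- A *reward test* has $Y_i=\psi_i(R)$, where $\psi_i$ is nondecreasing with values in $[0,1]$.
- A *transition test* has $Y_i=\mathbf 1\{(b_1(x'),\dots,b_{i-1}(x'))\in E_i\}$ for a set $E_i$.

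With $F_i(x)=\mathbb E[Y_i\mid x,o_i]$, we require $|F_i(x)-q_i|\ge\gamma_i$ for all $x$, and set $b_i(x)=\mathbf 1\{F_i(x)>q_i\}$. The vector $b(x)$ is the *code* of $x$. Let $\chi_i$ equal one for transition tests and zero for reward tests. The *price* of test $i$ is
$$p_i=\frac1{\gamma_i^2}+\frac{\chi_i}{\gamma_i}\sum_{i'<i}p_{i'}.\tag{2}$$

**Lemma 1** (certificates). *Let $M$ have at most $k$ states, span at most $D$ and gain $\rho$. There are $I\le k-1$ tests, of which only the first may use an option longer than one step, maps $\pi:\{0,1\}^I\to[A]$ and $v:\{0,1\}^I\to\mathbb R$, and numbers $\lambda_i\ge H:=\mathrm{sp}(v)$, with the following properties. Write $u=v\circ b$ and $\Gamma(x,a)=r(x,a)+Pu(x,a)-u(x)$. Then $H\le4D+2k$ and, for all $x$, $a$ and $c\in\{0,1\}^I$:*

- *(C1) $\Gamma(x,\pi(c))\ge\rho-(k+2H)\epsilon-\sum_i\lambda_i\mathbf 1\{c_i\ne b_i(x)\}$.*
- *(C2) $\Gamma(x,a)\le\rho+(k+2H)\epsilon$.*
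- *(C3) If $o_1$ has length $\ell$, then $\ell(\rho-\mathbb E[R\mid x,o_1])\le1$.*
- *(C4) $\sum_i\lambda_ip_i\preceq\epsilon^{1-k}$.*

We call these objects a *certificate* of *type* $o_1$. If there are no tests, the type is $(1,1)$. The proof is in Appendix C.

**Probes and checks.** A *probe of type* $o$ executes $2L$ options, drawn independently and uniformly from the menu $\{(a,1):a\in[A]\}\cup\{o\}$. *Position* $j$ is the history just before the $j$th option, and position $2L+1$ is the final history.

A *candidate* is a pair $(\phi,M)$, where $\phi\in\Phi$ has at most $k$ states, $K(\phi)\le J$, and $M$ is an MDP on its states with span at most $D$. A *challenger* is any $\phi'\in\Phi$ with at most $L$ states and $K(\phi')\le K$.

For a pair $(\phi,\phi')$, group the stored option executions into *cells* according to the probe type, the position, the option, and the starting states under $\phi$ and $\phi'$. The pair $(\phi,M)$ *passes* if, for every challenger and every cell with $n\ge1$ entries:

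- the empirical law of $R$ is within Kolmogorov distance $\sqrt{\iota/n}$ of its law under $M$;
- the empirical law of the final $\phi$-state is within total variation distance $\sqrt{\iota/n}$ of its law under $M$.

**Predicting the code.** An *expert* is a function $h\mapsto\mathbf 1\{\phi'(h)\in X\}$, where $\phi'$ is a challenger and $X$ is a set of its states. There are at most $e^K2^L$ experts. We maintain weights on them for every test $i$ and position $j$. To *predict at position* $j$, draw an expert from the weights $(i,j)$ for each $i$, and evaluate these experts at the current history.

> **Algorithm 1: TRACK$(k,D,J,K,\epsilon)$**
>
> Repeat the following *phase*.
>
> 1. If no candidate passes, **reject** and stop. Otherwise choose a passing candidate whose gain $\rho$ is within $\epsilon$ of the supremum over passing candidates.
> 2. Construct its certificate. Let $o$ be the type, and let $N$ be the number of stored probes of that type. Reset all weights to uniform.
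> 3. Run one *episode*:
>    - (a) Predict a code $c$ at position 1. With probability $1-\epsilon$, play $\pi(c)$ and repeat (a).
>    - (b) Otherwise run and store a probe of type $o$. Put $c^1=c$, and predict $c^j$ at each later position $j$.
>    - (c) Whenever the $j$th option was $o_i$, multiply the $(i,j)$ weight of each expert $f$ by $\exp(\gamma_if(h^j)(\hat Y-q_i))$. Here $h^j$ is the history at position $j$, and $\hat Y$ is the outcome of test $i$ computed with $c^{j+1}$ as the next code.
> 4. Let $t$ and $e$ count the steps and episodes of this phase. End the phase if $e=N+1$, or if its rewards trigger the *alarm*
> $$\sum(\rho-r)>\beta(\epsilon t+e)+\Lambda^{C_2k}K\epsilon^{-k}.\tag{3}$$
> Otherwise return to line 3.

**Combining learners.** Given a budget $B$ and a finite set of learners, BALANCE$(B)$ repeatedly runs one episode of the learner with the largest index $(G_i+B)/t_i$. Here $G_i$ and $t_i$ are the total reward and number of steps of learner $i$, and the index is infinite when $t_i=0$. Each learner stores only its own data. If no learner is available, BALANCE plays arbitrarily.

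### 4.2 Optimal Adaptive Rates

We first state the guarantee for one copy of TRACK.

**Proposition 1.** *Suppose that a Markov representation $\phi^*$ of finite span is a challenger. Run TRACK for at most $T$ episodes, with arbitrary interaction between episodes. With probability at least $1-T^{-10}$, at the end of every episode, the $t$ steps taken by TRACK so far satisfy*
$$\sum(\rho^*-r)\le4\beta\epsilon t+QW\epsilon^{-k}$$
*in either of the following cases.*

- *(a) $(\phi^*,M^*)$ is a candidate and $Q=1$. On the same event, TRACK never rejects.*
- *(b) $M^*$ has at most $S\le L$ states and diameter at most $D_*$, and $Q=(2ASD_*)^S$.*

Case (a) yields our main upper bound.

**Theorem 2.** *For every $\Phi$ and $B\in[1,T]$, there is a learner such that, for all $(S,D,K)$ and all environments of that size,*
$$\mathrm{Reg}\le(AD\log T)^{C}\Big(B+T\,(K/B)^{1/S}\Big).$$

The bound involves no property of the incorrect representations. In particular, $\Phi$ may consist of all computable representations, with $K$ given by prefix Kolmogorov complexity. The next result shows that the trade-off between the two terms is necessary.

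**Theorem 3.** *There is a class $\Phi$, with $A=3$, for which the following holds. Let $S\ge2$ and $B\ge1$. If a learner has regret at most $B$ in every environment of size $(1,1,2)$, then in some environment of size $(S,\,1,\,C(S+\log B))$ it has*
$$\mathrm{Reg}\ge\frac{T\,B^{-1/S}}{44S}.$$

Together, the two theorems solve Problem 1.

**Corollary 1.** *A sequence $(\theta_S)$ is attainable if and only if there is $\alpha\in[1/2,1]$ such that*
$$\theta_S\ge\max\{\alpha,\;1-\alpha/S\}\qquad\text{for all }S\ge1.$$

For a given $S$, the right side is smallest at $\alpha=S/(S+1)$, where it equals $S/(S+1)$. This minimizer is unique and changes with $S$. Hence no learner is rate-optimal for two different numbers of states.

#### 4.2.1 Finite Diameter

In case (b) of Proposition 1, the candidate class need not contain a Markov representation. As long as some candidate passes, TRACK earns nearly the optimal reward, at a cost whose exponent is $k$ rather than $S$. We can therefore enlarge the class only after a rejection. This solves Problem 2 for $S\ge2$.

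**Theorem 4.** *For every $\Phi$, there is a learner with the following guarantee for all $S\ge2$ and $D,K\ge1$. If some Markov $\phi^*\in\Phi$ has at most $S$ states, diameter at most $D$ and $K(\phi^*)\le K$, then*
$$\mathrm{Reg}\le(AD\log T)^C\,K^{5/(S+1)}\,T^{S/(S+1)}.$$

**Computational Complexity.** These guarantees are statistical. TRACK enumerates representations and optimizes over MDPs, and we make no claim of computational efficiency.

## 5 Discussion

We determined the rates at which a learner can compete with every finite-state representation while paying polynomially for its description length. Several questions remain. (1) Our lower bound uses logarithmic description lengths. Is the factor $K^{1/S}$ in Theorem 2 optimal when $K$ grows polynomially with $T$? (2) Can the enumeration be replaced by calls to a supervised learning oracle? (3) Can Theorem 4 be extended to include the $\sqrt T$ rate for one-state environments?

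## References

- Y. Abbasi-Yadkori, A. Pacchiano, M. Phan. Regret balancing for bandit and RL model selection. arXiv, 2020.
- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002b.
- P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.
- A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv, 2020.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847, 2021.
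- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- R. Givan, T. Dean, M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 2003.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- M. Hutter. Feature reinforcement learning: Part I. Unstructured MDPs. *J. Artificial General Intelligence*, 2009.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- N. Jiang, A. Kulesza, S. Singh. Abstraction selection in model-based reinforcement learning. *ICML*, 2015.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- J. N. Lee, G. Tucker, O. Nachum, B. Dai, E. Brunskill. Oracle inequalities for model selection in offline reinforcement learning. *NeurIPS*, 2022.
- A. Levine, P. Stone, A. Zhang. Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016, 2024.
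- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- O.-A. Maillard, R. Munos, D. Ryabko. Selecting the state-representation in reinforcement learning. *NeurIPS*, 2011.
- O.-A. Maillard, P. Nguyen, R. Ortner, D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*, 2013.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- A. Modi, N. Jiang, A. Tewari, S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. *AISTATS*, 2020.
- E. F. Moore. Gedanken-experiments on sequential machines. *Automata Studies*, 1956.
- P. Nguyen, O.-A. Maillard, D. Ryabko, R. Ortner. Competing with an infinite set of models in reinforcement learning. *AISTATS*, 2013.
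- R. Ortner, O.-A. Maillard, D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. *ALT*, 2014.
- R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. *NeurIPS*, 2019.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## Appendix A: On the Necessity of the Trade-off

**Proof of Theorem 3.** Observations are finitely supported sequences of nonnegative integers. For $S,i\ge1$, let $\phi_{S,i}$ return coordinate $i$ of the last observation, capped at $S-1$. Set $K(\phi_{S,i})=2+2\log(Si)$. These lengths satisfy the summability condition, and $\phi_{1,1}$ is constant.

Fix $S\ge2$ and put
$$m=S-1,\qquad q=\max\{4,\lceil(88B)^{1/S}\rceil\},\qquad N=q^m,\qquad\Delta=\frac1{2mq}.$$
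Then $q\le11B^{1/S}$, so $K(\phi_{S,i})\lesssim S+\log B$ for $i\le N$.

*Dynamics.* The observation lists $N$ counters with values in $\{0,\dots,m\}$, all initially zero. There is a *safe* action, which resets every counter, and there are two *steering* actions, 0 and 1. Under steering action $a$:

- Counters whose level has parity different from $a$ are reset to zero.
- At each level $j<m$ of parity $a$, the counters are divided as evenly as possible into $q$ groups, possibly empty. One uniformly chosen group advances to level $j+1$, and the others stay.
- Counters at level $m$ stay if $m$ has parity $a$.

Each counter is thus a controlled Markov chain that advances with probability exactly $1/q$ under the matching action.

There are always at most $q^{m-j}$ counters at level $j$. This is clear for $j=0$. For $j\ge1$, an action of the same parity as $j$ brings no new counter to that level. The other steering action removes all its occupants and, by induction, brings at most $q^{m-j+1}/q$ new ones. In particular, at most one counter is at level $m$.

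*Rewards.* Rewards are Bernoulli and conditionally independent of the transitions. In environment $E_0$, the safe action has mean $1/2$ and steering has mean $1/2-\Delta$. This environment has size $(1,1,2)$. Environment $E_i$ differs only in that steering has mean $1/2+\Delta$ when counter $i$ is at level $m$.

In $E_i$, the representation $\phi_{S,i}$ is Markov. Its optimality equation is solved by $\rho=1/2+\Delta$ and $w(j)=-2\Delta q(m-j)$, so its span is at most one.

*Change of measure.* Let $Z$ count the steering steps, and let $Z_i$ count those taken with counter $i$ at level $m$. Then $\sum_iZ_i\le Z$. The regret in $E_0$ is $\Delta\,\mathbb E_0Z\le B$, so some $i$ satisfies
$$\mathbb E_0Z_i\le\min\{T,\;B/\Delta\}/N.$$
The divergence between Bernoulli laws with means $1/2\mp\Delta$ is at most $22\Delta^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{22\Delta B}{N}=\frac{11B}{mq^S}\le\frac18.$$
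Pinsker's inequality gives $\mathbb E_iZ_i\le T/N+T/4\le T/2$. Every step not counted by $Z_i$ loses at least $\Delta$ in $E_i$, and the other steps lose nothing. Hence the regret is at least $\Delta T/2\ge TB^{-1/S}/(44S)$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 2 with $B=T^\alpha$.

For necessity, let $\alpha=\min\{1,\inf_S\theta_S\}$. A bandit has at most $S$ states for every $S$, so the $\Omega(\sqrt T)$ bandit lower bound (Auer et al., 2002b) gives $\alpha\ge1/2$. This proves the claim for $S=1$. The claim is also immediate if $\alpha=1$.

Otherwise, take any $S'$ with $\theta_{S'}<1$. On the class of Theorem 3, the learner has regret at most $T^{\theta_{S'}}\mathrm{polylog}(T)$ in environments of size $(1,1,2)$. Applying that theorem and letting $T\to\infty$ gives $\theta_S\ge1-\theta_{S'}/S$ for every $S\ge2$. Finally, let $\theta_{S'}$ approach $\alpha$. ∎

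## Appendix B: Proofs of the Upper Bounds

### B.1 Proof Sketch

A passing candidate must agree with $\phi^*$ on most stored probes, because $\phi^*$ is one of its challengers. This transfers its certificate to $M^*$, with an error at each true state that is inversely proportional to the number of stored visits. Until one of these visit counts doubles, an alarm is unlikely. There can be few doublings, so there are few phases. It remains to compare the candidates' gains with $\rho^*$, using optimism in case (a) and reachability in case (b).

### B.2 Concentration Inequalities

We use two standard consequences of Ville's inequality for exponential supermartingales. Each holds simultaneously for all $m$.

- **(T1)** If adapted indicators have conditional means at least $p$, the sum of the first $m$ is at least $mp/2-x$. If the conditional means are at most $p$, the sum is at most $2mp+x$. Each statement fails with probability at most $e^{-x}$.
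- **(T2)** If martingale differences are conditionally confined to intervals of length $d$, then for fixed $\theta>0$ the sum of the first $m$ is at most $m\theta+d^2/\theta$. This fails with probability at most $e^{-8}$.

**Lemma 2.** *In the setting of Proposition 1, the following hold at all times with probability at least $1-T^{-10}/2$.*

- *(E1) $(\phi^*,M^*)$ satisfies the passing inequalities, whether or not it is a candidate.*
- *(E2) Fix a type, a position $j\le 2L$, a challenger $\phi'$ and a pair of states of $(\phi^*,\phi')$. If $m$ stored probes match, then each option in the menu was chosen there at least $m/(4A)-\iota$ times.*
- *(E3) In case (b), if $N$ probes of a type are stored, each true state occurs within the first $L$ positions in at least $N/(2Q)-\iota$ of them.*
- *(E4) Each episode lasts at most $25L/\epsilon$ steps. After $t$ steps, at most $2\epsilon t+20L$ episodes have been completed.*

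*The bound for (E4) requires no assumption on the environment.*

*Proof.* Membership in a cell is decided before the option's outcome is drawn. By the Markov property, the successive values of $R$ and the final $\phi^*$-state in a cell of $(\phi^*,\phi')$ form an initial segment of an i.i.d. sequence. For each $n\le T$, the Kolmogorov bound fails with probability at most $2e^{-2\iota}$ (Massart, 1990). Hoeffding's inequality gives the same bound for each of the at most $2^L$ sets of final states. There are at most $e^K$ challengers and $A(L+1)$ types, so a union bound proves (E1).

Each option has probability at least $1/(2A)$. Hence (T1) and a union bound prove (E2).

For (E3), every nonempty proper set of states can be left in one step with probability at least $1/D_*$ from some state and action. Otherwise the expected time to leave it would exceed $D_*$. The transitions of probability at least $1/(SD_*)$ therefore form a strongly connected graph. From any state, a probe follows a given path of length at most $S-1$ in this graph with probability at least $1/Q$. Now apply (T1).

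For (E4), a probe lasts at most $2L/\epsilon$ steps. The number of steps before it exceeds $20L/\epsilon$ with probability at most $e^{-20L}$. The second assertion is (T1) applied to the coins in line 3(a). ∎

### B.3 Transferring the Certificate

Fix a phase whose initial data satisfy (E1) and (E2). Let $(\phi,M)$ be its candidate and $o$ its type. We write $x$ for states of $M$ and $s$ for states of $M^*$. Let $n_j(s)$ count the stored probes of type $o$ that were in state $s$ at position $j$.

Apply the tests of the certificate in $M^*$. That is, define recursively $b_i^*(s)=\mathbf 1\{F_i^*(s)>q_i\}$, where $F_i^*(s)$ is the mean outcome of test $i$ in $M^*$, computed with the bits $b_1^*,\dots,b_{i-1}^*$. The margins need not hold in $M^*$. Call $s$ *$i$-marginal* if $|F_i^*(s)-q_i|<\gamma_i/2$. Put $u^*=v\circ b^*$ and
$$\Gamma^*(s,a)=r^*(s,a)+P^*u^*(s,a)-u^*(s).$$

Call a pair $(x,s)$ *$i$-discordant* if $|F_i(x)-F_i^*(s)|\ge\gamma_i/2$. This holds whenever $b_i(x)\ne b_i^*(s)$, and whenever $s$ is $i$-marginal. Let $m_i(j)$ count the stored probes of type $o$ whose pair at position $j$ is $i$-discordant.

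**Lemma 3.** *If $i+j\le2L+1$, then $m_i(j)\preceq Kp_i$.*

*Proof.* Fix an $i$-discordant pair, and let $n$ be the size of its cell at position $j$ with option $o_i$. The candidate passes against $\phi^*$, and (E1) applies with challenger $\phi$. So the two empirical mean outcomes, computed with $b$ and $b^*$, are within $\sqrt{\iota/n}$ of $F_i(x)$ and $F_i^*(s)$ respectively. For reward tests, this uses the fact that Kolmogorov distance controls the means of monotone $[0,1]$-valued functions.

The two outcomes differ only for a transition test, and only if an earlier bit differs at position $j+1$. Hence
$$\frac{n\gamma_i}2\le2\sqrt{n\iota}+\chi_i\sum_{i'<i}m_{i'}(j+1).$$
Use $2\sqrt{n\iota}\le n\gamma_i/4+4\iota/\gamma_i$. By (E2), the pair occurs at position $j$ at most $4A(n+\iota)$ times. Summing over at most $L^2$ pairs gives
$$m_i(j)\le68AL^2\Big(\frac\iota{\gamma_i^2}+\frac{\chi_i}{\gamma_i}\sum_{i'<i}m_{i'}(j+1)\Big).$$
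By (2) and induction on $i$, we obtain $m_i(j)\le(68AL^2)^i\iota p_i\preceq Kp_i$. ∎

**Lemma 4.** *For a sufficiently large $C$, put $\eta_j(s)=\Lambda^{Ck}K\epsilon^{1-k}/(n_j(s)+1)$. Let $\ell$ be the length of $o$. For all $s$, $a$ and $c$,*
$$\Gamma^*(s,\pi(c))\ge\rho-(\beta-1)\epsilon-\sum_i\lambda_i\mathbf 1\{c_i\ne b_i^*(s)\}-\eta_1(s),\tag{4}$$
$$\Gamma^*(s,a)\le\rho+\beta\epsilon+\eta_j(s)\qquad(j\le L),\tag{5}$$
$$\ell\big(\rho-\mathbb E^*[R\mid s,o]\big)\le2+\eta_j(s)/\epsilon\qquad(j\le2L).\tag{6}$$

*Proof.* Fix $s$ and $j$, and write $n=n_j(s)$. If $n<8AL\iota$, then $\eta_j(s)\ge1+H$. The inequalities then follow from $|\Gamma^*-\rho|\le1+H$ and $\ell\le1/\epsilon$.

Otherwise choose $x$ such that $(x,s)$ occurs at position $j$ at least $n/L$ times. By (E2), every option has at least $n/(8AL)$ entries for this pair. Applying both passing inequalities gives
$$\ell\,\big|\mathbb E[R\mid x,o]-\mathbb E^*[R\mid s,o]\big|\le2\ell\sqrt{8AL\iota/n}\le1+\frac{8AL\iota}{\epsilon^2n}.$$
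Since $k\ge2$, this and (C3) prove (6).

Now let $j\le L$. If $b_i(x)\ne b_i^*(s)$, then $n/L\le m_i(j)$. Lemma 3 and (C4) therefore give
$$d:=\sum_i\lambda_i\mathbf 1\{b_i(x)\ne b_i^*(s)\}\preceq K\epsilon^{1-k}/n.$$
Since $\lambda_i\ge H$, we have $|u(x)-u^*(s)|\le d$. Comparing the empirical rewards and next codes in the cell of option $(a,1)$ yields
$$|\Gamma(x,a)-\Gamma^*(s,a)|\le2(1+H)\sqrt{\frac{8AL\iota}n}+\frac{8ALH}n\sum_im_i(j+1)+d.$$
The first term is at most $\epsilon+8AL\iota(1+H)^2/(\epsilon n)$. The second is $\preceq K\epsilon^{1-k}/n$, again by Lemma 3 and (C4). Thus
$$|\Gamma(x,a)-\Gamma^*(s,a)|+d\le\epsilon+\eta_j(s).$$
Now (4) and (5) follow from (C1) and (C2), because $k+2H+1\le\beta-1$. ∎

### B.4 Analysis of One Phase

Say that a *doubling* occurs when, for some $j\le2L$ and $s$, the current phase has produced $n_j(s)+1$ probes with state $s$ at position $j$. Let $\sigma$ be the first episode at which a doubling occurs, the phase ends, or the run ends.

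**Lemma 5.** *Conditionally on the history at the start of the phase, the probability of an alarm in episodes $1,\dots,\sigma$ is at most $1/2$.*

*Proof.* All sums below range over these episodes. Each pair $(j,s)$ occurs in them at most $n_j(s)+1$ times.

*Prediction mistakes.* Let $\mu_i(j)$ be the expected number of probes whose predicted bit $i$ at position $j$ differs from $b_i^*$. We claim that $\mu_i(j)\preceq Kp_i$ when $i+j\le2L+1$.

The function $b_i^*\circ\phi^*$ is an expert. Let $\Psi$ be minus the logarithm of its share of the $(i,j)$ weights. Then $\Psi\ge0$, and initially $\Psi\le K+L$.

Condition on a probe up to position $j$, with true state $s$. Let $z$ be the share of experts that are wrong there, and let $\xi=2b_i^*(s)-1$. If option $o_i$ is chosen, $\Psi$ changes by
$$\log\big(1-z+ze^{-\gamma_i\xi(\hat Y-q_i)}\big).$$
Let $Y^*$ be the outcome computed with the true next code. The displayed expression is $\gamma_i$-Lipschitz in $\hat Y$, so it is at most
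$$z\big(e^{-\gamma_i\xi(Y^*-q_i)}-1\big)+\gamma_i|\hat Y-Y^*|.$$
By Hoeffding's lemma,
$$\mathbb E\,e^{-\gamma_i\xi(Y^*-q_i)}\le\exp\big(-\gamma_i|F_i^*(s)-q_i|+\gamma_i^2/8\big).$$
This is at most $1-\gamma_i^2/4$ if $s$ is not $i$-marginal, and at most $1+\gamma_i^2/4$ in every case. So the expected change of $\Psi$, given that $o_i$ is chosen, is at most
$$-\frac{\gamma_i^2z}4+\frac{\gamma_i^2}2\mathbf 1\{s\text{ is }i\text{-marginal}\}+\gamma_i\,\mathbb E|\hat Y-Y^*|.$$

Option $o_i$ has probability at least $1/(2A)$. The number of visits to $i$-marginal states at position $j$ is at most $m_i(j)+L$. Summing up to the bounded stopping time $\sigma$ gives
$$\mu_i(j)\le\frac{8A(K+L)}{\gamma_i^2}+4A\big(m_i(j)+L\big)+\frac{8A\chi_i}{\gamma_i}\sum_{i'<i}\mu_{i'}(j+1).$$
By Lemma 3, the first two terms total at most $\Lambda^{Ck}Kp_i$. Induction gives $\mu_i(j)\le(9A)^i\Lambda^{Ck}Kp_i$, which proves the claim.

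*Total charge.* Charge each step of line 3(a) the amount $\sum_i\lambda_i\mathbf 1\{c_i\ne b_i^*(s)\}+\eta_1(s)$. Charge the option at position $j$ of a probe $\eta_j(s)/\epsilon$. Let $Z\ge0$ be the total charge.

The coin in line 3(a) is independent of $(s,c)$. The expected number of steps of that line with a given $(s,c)$ is therefore at most $1/\epsilon$ times the expected number of probes starting with it. By the claim and (C4),
$$\mathbb EZ\le\frac1\epsilon\sum_i\lambda_i\mu_i(1)+\frac2\epsilon\sum_{j\le2L}\sum_s(n_j(s)+1)\eta_j(s)\preceq K\epsilon^{-k}.$$

*Shortfall.* For a step of line 3(a) from $s$ to $s'$,
$$\rho-r=\rho-\Gamma^*(s,a)+u^*(s')-u^*(s)+X,$$
where $X$ is a martingale difference with range at most $1+H$. Bound $\rho-\Gamma^*$ by (4). The differences of $u^*$ sum to at most $H$ per episode.

By (6), an option of a probe has conditional expected shortfall at most 2 plus its charge. This is trivial for one-step options. Its deviation from this expectation has range at most $1/\epsilon$.

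Apply (T2) to the steps with $\theta=\epsilon$, and to the options with $\theta=1$. With probability at least $1-2e^{-8}$, after every episode up to $\sigma$,
$$\sum(\rho-r)\le\beta\epsilon t+(H+6L)e+Z+\frac{(1+H)^2}\epsilon+\frac1{\epsilon^2}.$$
We have $H+6L\le\beta$, and $Z\le4\mathbb EZ$ with probability at least $3/4$. For sufficiently large $C_2$, these events exclude (3). ∎

### B.5 Proof of Proposition 1

Call a phase *bad* if its initial data satisfy (E1) and (E2) and it has an alarm by episode $\sigma$. By Lemma 5 and (T1), at least $m/4-20L$ of the first $m$ phases are not bad, for every $m$, except with probability $e^{-20L}$. Work on this event and the event of Lemma 2.

A completed phase that is not bad either contains a doubling or lasts $N+1$ episodes. It thus doubles one of the quantities $n_j(s)+1$ or $N+1$ for its type. There are at most $A(L+1)(2L^2+1)$ such quantities, and each doubles at most $L+1$ times. The number of phases is therefore $\preceq1$.

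Before its last episode, a phase has not triggered (3). Summing over phases and using (E4) gives
$$\sum(\rho-r)\le3\beta\epsilon t+\Lambda^{Ck}K\epsilon^{-k},\tag{7}$$
where each step is compared with the gain $\rho$ of its own phase.

In case (a), the true pair always passes by (E1). Hence TRACK never rejects and $\rho\ge\rho^*-\epsilon$, so (7) gives the result.

In case (b), consider a phase starting with $N$ stored probes of its type. If $N\ge4Q\iota$, then (E3) gives each $s$ a position $j\le L$ with $n_j(s)\ge N/(4QL)$. By (5) and (1),
$$\rho^*-\rho\le\beta\epsilon+\frac{Q\Lambda^{Ck}K\epsilon^{1-k}}{N+1}.$$
If $N<4Q\iota$, the same inequality follows from $\rho^*-\rho\le1$. The phase lasts at most $25L(N+1)/\epsilon$ steps, so the last term contributes $\preceq QK\epsilon^{-k}$ per phase. Adding this to (7) and choosing $C_3$ large completes the proof. ∎

### B.6 Proof of Theorem 2

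**Lemma 6.** *Run BALANCE$(B)$ with $m$ learners whose episodes last at most $B$ steps. Suppose that one learner remains available and satisfies $G_*\ge(\rho^*-\Delta)t_*-B$ after each of its episodes, where $\Delta\ge0$. Then the first $t$ steps satisfy $\sum(\rho^*-r)\le\Delta t+2mB$.*

*Proof.* That learner's index is always at least $\rho^*-\Delta$. So, when learner $i$ is selected for the last time, $\rho^*t_i-G_i\le\Delta t_i+B$. Its last episode adds at most $B$. Sum over $i$. ∎

Let $\mathcal Z$ consist of the triples $(k,D,J)$ with $2\le k\le L$ and with $D,J\le T$ powers of two. It has at most $(L+1)^3$ elements. Run BALANCE$(B)$ on the learners
$$\mathrm{TRACK}(k,D,J,J,\epsilon),\qquad\epsilon=(W/B)^{1/k},$$
for all triples for which $\epsilon\le1/2$. Remove a learner if it rejects. Also include the bandit algorithm UCB (Auer et al., 2002a), with one step per episode and confidence radii $\sqrt{C\log(AT)/n}$.

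Since $W\epsilon^{-k}=B$, (E4) bounds all episode lengths by $B$. For the analysis, we let the episode in progress at time $T$ finish. All failure events together contribute $O(1)$ to the expected regret.

Let $S\ge2$, and round $D$ and $K$ up to powers of two. If the value of $\epsilon$ for $(S,D,K)$ exceeds $1/2$, the theorem follows from $\mathrm{Reg}\le T$. Otherwise $W\le T$, so this triple belongs to $\mathcal Z$. Proposition 1(a) verifies the hypothesis of Lemma 6 with
$$\Delta=4\beta\epsilon\lesssim\Lambda^{C_3+1}(K/B)^{1/S},$$
which proves the bound.

If $S=1$, the rewards form a stochastic bandit. Summing the confidence radii and applying Azuma's inequality shows that, with probability at least $1-1/T$, the first $t$ steps of UCB lose at most
$$C\sqrt{At\log(AT)}\le B+\frac{C^2A\log(AT)}B\,t$$
for every $t\le T$. Lemma 6 again gives the result. ∎

### B.7 Proof of Theorem 4

For $z=(k,D,J)\in\mathcal Z$, define
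$$U(z)=(ADL)^{(C_3+1)k}J,\qquad\nu(z)=\big(U(z)^3/T\big)^{1/(k+1)}.$$
The learner goes through $\mathcal Z$ in increasing order of $\nu$. In stage $z$, it runs BALANCE$(B)$ with $B=T^{k/(k+1)}$ on fresh copies of TRACK$(k,D,J,K,\epsilon)$. There is one copy for each pair of powers of two $K\in[J,T]$ and $\epsilon\in[1/T,1/2]$ with $W\epsilon^{-k}\le B$. The stage ends as soon as any copy rejects. There are at most $(L+1)^5$ copies in total, so their failure events contribute $O(1)$ to the regret.

Let $z_*=(S,D_*,K_*)$ be the true parameters, with the last two rounded up to powers of two. Write $U_*=U(z_*)$ and $\nu_*=\nu(z_*)$. We may assume $U_*^3\le T$, since otherwise the theorem is trivial. Then $z_*\in\mathcal Z$. The span is at most the diameter, so Proposition 1(a) shows that stage $z_*$ never ends. Every stage $z$ that is run therefore has $\nu(z)\le\nu_*$.

In such a stage, take $K=\max\{J,K_*\}$, and let $\epsilon$ be the smallest power of two with $QW\epsilon^{-k}\le B$. Since $QK_*\le U_*$ and $(k+1)/k\le3/2$,
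$$\Delta:=4\beta\epsilon\lesssim\Big(\frac{U(z)U_*}B\Big)^{1/k}\le\Big(\nu(z)\,(U_*^3/T)^{1/(k+1)}\Big)^{1/2}.$$
If $k\le S$, then $(U_*^3/T)^{1/(k+1)}\le\nu_*$. If $k>S$, this quantity is at most $U_*^{3/(S+1)}\nu(z)$. In both cases,
$$\Delta\lesssim(U_*^5/T)^{1/(S+1)}.$$

If $\epsilon>1/2$, this inequality makes the theorem trivial. Otherwise the chosen copy is among those being run, and Proposition 1(b) verifies the hypothesis of Lemma 6 until the stage ends. Also $B\le T\nu(z)\le T\nu_*$. Summing over stages gives
$$\mathrm{Reg}\lesssim(L+1)^5\,T\,(U_*^5/T)^{1/(S+1)},$$
which is the stated bound. ∎

## Appendix C: Construction of Certificates

We prove Lemma 1 in five steps.

**Step 1: reward tests.** For each action, sort the values $r(\cdot,a)$ and place a *cut* between consecutive values that differ by more than $\epsilon$. Let $\tilde r(x,a)$ be the largest value not separated from $r(x,a)$ by a cut. Then $r\le\tilde r\le r+k\epsilon$. States with the same vector $\tilde r(x,\cdot)$ form a *reward class*. Let $k_0$ be the number of classes.

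A cut of width $g$ defines a one-step reward test, with $\psi$ the identity, the midpoint as threshold, and margin $g/2$. Choose at most $k_0-1$ of these tests whose bits distinguish all classes. If $k_0=2$, choose a widest cut.

**Step 2: transition tests.** Let $b$ be the code constructed so far. Maximize
$$P(b\in E\mid x,a)-P(b\in E\mid y,a)$$
over actions $a$, sets of codes $E$, and states $x,y$ with $b(x)=b(y)$. Stop if the maximum $d$ is at most $\epsilon/2$.

Otherwise, the at most $k$ values $P(b\in E\mid\cdot,a)$ leave a gap of length at least $d/k$ between those of $y$ and $x$. Add the transition test with threshold at the midpoint of this gap and margin $d/(2k)$, and repeat. Each new test separates two states with the same code, so the number $m$ of transition tests is at most $k-k_0$.

**Step 3: policy and potential.** On the codes that occur, let $v$ be the fixed point of the contraction
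$$v(c)=\max_{x:\,b(x)=c}\ \max_a\ \big\{\tilde r(x,a)+(1-\epsilon)P(v\circ b)(x,a)\big\}.$$
Let $(x_c,\pi(c))$ attain the maximum. For any other code, copy $v$ and $\pi$ from an occurring code that shares a longest prefix with it. For all $x$ and $a$,
$$u(x)\ge\tilde r(x,a)+(1-\epsilon)Pu(x,a).\tag{8}$$
By Step 2, the next-code laws of two states with the same code are within total variation $\epsilon/2$. So, for $a=\pi(b(x))$,
$$u(x)\le r(x,a)+(1-\epsilon)Pu(x,a)+(k+H/2)\epsilon.\tag{9}$$

Let $V$ be the optimal value of $M$ with discount $1-\epsilon$. Normalize the solution $w$ of the optimality equation to take values in $[0,D]$. Then $w+\rho/\epsilon$ and $w+\rho/\epsilon-D$ are a supersolution and a subsolution of the discounted equation, so $\mathrm{sp}(V)\le2D$. By (8) and (9), $V\le u\le V+k+H/2$. Hence $H\le4D+2k$.

Write $\bar u=\max u$. Inequality (8) gives $\Gamma(x,a)\le\epsilon\bar u$, and (9) gives $\Gamma(x,\pi(b(x)))\ge\epsilon\bar u-(k+2H)\epsilon$. By (1),
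$$\epsilon\bar u-(k+2H)\epsilon\le\rho\le\epsilon\bar u.\tag{10}$$
This proves (C2), and proves (C1) for $c=b(x)$.

Let $\delta_{\max}=\max_a\mathrm{sp}(r(\cdot,a))$ and set $\lambda_i=2H+(1-\chi_i)\delta_{\max}$. For $c\ne b(x)$, let $c'$ be the occurring code used for $c$, and let $a=\pi(c)$. The fixed-point equation gives
$$\tilde r(x_{c'},a)\ge\epsilon\bar u-H\ge\rho-H.$$
If $c$ agrees with $b(x)$ on all reward bits, then so does $c'$, and $\tilde r(x,a)=\tilde r(x_{c'},a)$. Otherwise these two values differ by at most $\delta_{\max}$. Since $r\ge\tilde r-k\epsilon$ and $Pu-u\ge-H$, (C1) follows.

**Step 4: prices.** If $k_0=1$, there are no tests. In general, the reward tests have total price at most $4k/\epsilon^2$. Each transition test multiplies the total by at most $1+4k/\epsilon$ and adds at most $16k^2/\epsilon^2$. If $k_0\ge3$, then $m\le k-3$, and (C4) follows because $\lambda_i\preceq1$. Property (C3) is trivial for one-step options.

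It remains to treat $k_0=2$. Each action then has at most one cut. If $g_{\max}>\epsilon$ is the largest width, then $\delta_{\max}\le kg_{\max}$, and so
$$\delta_{\max}\,p_1\le4k/\epsilon.\tag{11}$$
Let $\tau$ be the larger of $\epsilon$ and the first maximum $d$ in Step 2. If $m\ge1$, the first transition test has margin at least $\tau/(4k)$. If $m=0$, then $\tau=\epsilon$. In both cases,
$$\sum_ip_i\preceq p_1\tau^{-1}\epsilon^{1-m}+\epsilon^{-1-m}.$$
Since $m\le k-2$, (C4) follows from (11) provided that
$$Hp_1\preceq\tau/\epsilon^2.\tag{12}$$

This is immediate if $H=0$. For $H>0$, we construct another reward test that separates the two classes and satisfies (C3) and (12). We then use whichever of the two tests has the smaller price, complementing the first bit if necessary. Both (11) and (12) hold for that choice.

**Step 5: repeating an inexpensive action.** Let $H_0$ be the largest range of $u$ within a reward class. Choose $x,y$ in one class with $u(x)-u(y)=H_0$. We may take $x=x_{b(x)}$. Under $\pi(b(x))$, their next states can be coupled to lie in the same class except with probability at most $\tau$. Equality holds in (8) at $x$, so
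$$H_0\le(1-\epsilon)H_0+\tau(H-H_0).$$
Since $\epsilon\le\tau$, this implies
$$H-H_0\ge\frac{\epsilon H}{2\tau}>0.\tag{13}$$
A maximizer $x^+$ and a minimizer $x^-$ of $u$ therefore lie in different classes $X^+$ and $X^-$. Take $x^+=x_{b(x^+)}$, put $a=\pi(b(x^+))$, and define
$$\kappa=P(X^-\mid x^+,a)+P(X^+\mid x^-,a),\qquad\delta=\mathrm{sp}(r(\cdot,a)).$$

On $X^-$, the function $u$ is at least $H-H_0$ below its maximum. On $X^+$, it is at least $H-H_0$ above its minimum. Thus
$$Pu(x^+,a)-Pu(x^-,a)\le H-\kappa(H-H_0).$$
Using (8), with equality at $x^+$, and then (13), we obtain
$$\delta\ge\tilde r(x^+,a)-\tilde r(x^-,a)\ge\epsilon H+(1-\epsilon)\kappa(H-H_0)\ge\frac{\epsilon H(\tau+\kappa)}{4\tau}.\tag{14}$$
In particular, $a$ has a cut with $X^+$ above it and $X^-$ below it. Let $g>\epsilon$ be its width and $q$ its midpoint. Then $g\le\delta\le kg$.

Let $\ell$ be the largest power of two not exceeding $\max\{1,\,1/(4k(\tau+\kappa+\delta))\}$. Then
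$$\ell\le1/\epsilon,\qquad\ell\delta\le1,\qquad1/\ell\le8k(\tau+\kappa+\delta).$$
Equality in (8) at $x^+$, together with (10), gives $\tilde r(x^+,a)\ge\epsilon\bar u\ge\rho$. Since $\tilde r(x^+,a)$ is one of the values $r(\cdot,a)$, every mean reward of $a$ is at least $\rho-\delta$. This proves (C3) for the option $(a,\ell)$.

Under $a$, each step changes the reward class with probability at most $\tau+\kappa$. The class therefore changes in the first $\ell-1$ transitions with probability at most $1/(4k)$. Consequently, $\mathbb ER\ge q+g/4$ from any state in $X^+$, and $\mathbb ER\le q-g/4$ from any state in $X^-$.

Set $\omega=\delta+\sqrt{\log(4/\epsilon)/\ell}$, and let $R^\circ$ be $R$ clipped to $[q-\omega,q+\omega]$. The average of the conditional mean rewards is always within $\delta$ of $q$. By the Azuma–Hoeffding inequality, $R^\circ\ne R$ with probability at most $\epsilon^2/8\le g/8$. Hence
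$$\psi(R)=\frac12+\frac{R^\circ-q}{2\omega}$$
defines a reward test that separates the classes, with threshold $1/2$ and margin $g/(16\omega)$.

Since $\omega^2\lesssim L/\ell$, its price $p$ satisfies
$$Hp\lesssim\frac{kLH(\tau+\kappa+\delta)}{g^2}\lesssim\frac{kL\,\delta\,(\tau/\epsilon+H)}{g^2}\lesssim\frac{k^2L(1+H)\,\tau}{\epsilon^2}.$$
The second inequality uses (14), and the third uses $\delta\le kg$, $g>\epsilon$ and $\tau\ge\epsilon$. This proves (12) and completes the proof of Lemma 1. ∎
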